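# DYNAMIC TIME LAG REGRESSION WITH OVERTAKING: HOW FAST CAN *WHEN* BE LEARNED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *Dynamic Time Lag Regression* (DTLR), a cause $x$ emitted at time $t$ produces the effect $f(x)$ at time $t+g(x)$, and the lag is never recorded. This paper determines whether $g$ can be recovered from one cause trajectory and $n$ noisy samples of the effect, and how fast. The answer depends on what happens when a late cause overtakes an early one.

For a $\beta$-smooth lag of $d$ variables and a Matérn Gaussian cause of regularity $\nu$, the minimax $L^1$ rate is $n^{-\beta/(\beta+d)}$ when the later cause replaces the earlier one. When the two merge into a Burgers shock, and $\nu\le2$, the rate is $n^{-\beta/(\beta+d+\kappa)+o(1)}$ with $\kappa=1/(2\min(\nu,1))$. The unknown $f$ needs only a modulus of continuity. Without overtaking no method beats $n^{-\beta/(2\beta+d)}$, and neither does regression on noisy lag labels.

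## 1 INTRODUCTION

Many signals reach their observer after a delay that depends on the signal itself. Chandorkar et al. (2020) formalized this situation as DTLR, where both the value of an effect (*what*) and its delay (*when*) are unknown functions of the cause. Their application is the solar wind, whose travel time to the Earth varies by several days.

This paper addresses the question on which the interpretation of such a model rests: do the two series determine the true lag, and how much data is needed to find it?

A distinctive feature of the application, pointed out by Chandorkar et al., is that fast wind can overtake slow wind emitted earlier. The map from emission time to arrival time is then not monotone. This looks like an obstacle, but it turns out to be the most informative feature of the data. Overtaking creates fronts, that is, jumps in the effect series, and their arrival times can be located very precisely.

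**Related work.** Chandorkar et al. (2020) propose a mixture likelihood, derive its optimal predictor and analyse the stability of its degenerate solution. Their evidence for lag recovery is experimental. Classical alignment methods impose a monotone warp (Sakoe and Chiba, 1978; Zhou and Sornette, 2006). Convergence rates are known for a *constant* lag between semimartingales (Hoffmann et al., 2013), fractional processes (Chiba, 2017) and point processes (Shiotani et al., 2026). Boussard et al. (2026) prove identifiability of delayed dynamics given a fixed set of lags. Work on inverse problems for conservation laws treats reconstruction and Bayesian well-posedness (Holden et al., 2013; Mishra et al., 2021). To the author's knowledge, no convergence rate was available for a nonparametric, input-dependent lag.

The exponent $\beta/(\beta+d)$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993). Here the boundary lies in path space and depends on $g$ through a minimum or an integral along a random path. The main work is to invert this dependence. Several classical ideas are used:

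- the contact argument of Alexandrov, Bakelman and Pucci (see Caffarelli and Cabré, 1995);
- the link between monotonicity and $L^1$ contraction (Crandall and Tartar, 1980);
- filtered backprojection (see Natterer, 1986);
- estimation by pairwise tests (Birgé, 2006; Baraud et al., 2017).

**Organization of the paper.** Section 2 defines the model. Section 3 states the rates and the stability inequalities behind them. Section 4 gives an estimator attaining the rates, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 TIME LAG REGRESSION WITH COLLISIONS

### 2.1 Position of the problem

A cause $X_t\in\mathbb R^d$ and an effect $y$ are linked by

$$y\big(t+g(X_t)\big)=f(X_t).\tag{1}$$

The learner observes the path of $X$ on $[-L,n]$ and the values $Y_i=y(i)+\sigma e_i$, $1\le i\le n$. Here $\sigma>0$, and the $e_i$ are independent standard Gaussian variables, independent of $X$.

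**Assumption (cause).** The coordinates of $X$ are independent centred stationary Gaussian processes with a common spectral density proportional to $(a_0^2+\omega^2)^{-\nu-1/2}$, where $a_0,\nu>0$. Set

$$\kappa=\frac1{2\min(\nu,1)} .$$

The case $\nu=1/2$, $\kappa=1$ is the Ornstein–Uhlenbeck process, whose sampled version drives the synthetic problems of Chandorkar et al.

**Assumption (functions).** To keep the state space compact, $f$ and $g$ are periodic, that is, defined on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $\beta\ge2$ and the Hölder ball

$$\mathcal G=\{g:\mathbb T^d\to[1,L],\ \|g\|_{C^\beta}\le M\}.$$

Let $\Lambda$ bound the Lipschitz constants of $g$ and $\nabla g$ over $\mathcal G$. Fix a closed cube $Q\subset\mathbb T^d$. A pair $(f,g)$ is *regular* if $g\in\mathcal G$, $\nabla g$ does not vanish on $Q$, and $f$ is continuous and not constant on any nonempty open set. The parameter set $\Theta$ is any set of regular pairs that is compact for the uniform norm.

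For the lower bounds only, $\Theta$ is assumed to contain a *ballistic family*

$$\{(F\circ g,\,g):\ g=g_0+u,\ \operatorname{supp}u\subset Q,\ \|u\|_{C^\beta}\le r_0\},$$

with $F$ Lipschitz and $r_0>0$. The choice $F(r)=1/r$ says that speed is distance over travel time.

### 2.2 Collision rules

Equation (1) is ambiguous when several causes arrive together. Look backwards from time $0$ and write $Z_r=X_{-r}$. The causes arriving at time $0$ correspond to the roots of $g(Z_r)=r$. A *collision rule* selects one root $A_g$, and then

$$y(0)=m_{f,g}(Z):=f(Z_{A_g}).$$

The value $y(i)$ is the same functional of $r\mapsto X_{i-r}$. Two rules are studied.

**Passing.** The observer sees the most recently emitted cause that has arrived:

$$A_g=\min\{r:\ g(Z_r)\le r\}.\tag{2}$$

This is the hitting time of a barrier in the sense of Root (1969).

**Merging.** Colliding causes form a shock:

$$A_g=\text{the smallest maximizer of }\ G_g(r)=\int_0^r\big(g(Z_t)-t\big)\,dt.\tag{3}$$

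This is the Lax–Oleinik formula (Evans, 2010) for the entropy solution, at $x=1$, of $\partial_xw+w\,\partial_tw=0$ with $w(0,t)=g(X_t)$. Equations of Burgers type are a standard reduced model of the solar wind (Riley and Lionello, 2011).

### 2.3 Learning criteria

The lag is assessed through the minimax risk

$$R_n=\inf_{\hat g}\sup_{(f,g)\in\Theta}\mathbb E\,\|\hat g-g\|_{L^1(Q)}.$$

A forecaster $\hat y$ is assessed through its probability of a gross error, such as a missed or false front. For a tolerance $\tau>0$ and a fresh path $Z$, the minimax value is

$$R_n^\tau=\inf_{\hat y}\sup_{(f,g)\in\Theta}\mathbb P\big(|\hat y(Z)-m_{f,g}(Z)|>\tau\big).$$

Constants may depend on the model, on $\Theta$ and on $\tau$, but never on $n$.

## 3 THEORETICAL ANALYSIS

### 3.1 Identifiability and minimax rates

**Proposition 3.1.** *Let $(f,g)$ and $(f',g')$ be regular pairs, each with an arbitrary collision rule. If $m_{f,g}(Z)=m_{f',g'}(Z)$ almost surely, then $f=f'$ and $g=g'$.*

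*Proof.* See Appendix B. ∎

The main result is the following.

**Theorem 3.2.**

*(i) Under the passing rule, for every $\nu>0$,*
$$R_n\asymp n^{-\beta/(\beta+d)}.$$

*(ii) Under the merging rule, for $0<\nu\le2$,*
$$R_n=n^{-\beta/(\beta+d+\kappa)+o(1)}.$$
*The upper bound holds in $L^1(\mathbb T^d)$.*

*(iii) If $X$ is replaced by any stationary process with speed at most $1/(2\Lambda)$, so that no overtaking occurs, then*
$$R_n\gtrsim n^{-\beta/(2\beta+d)}.$$
*For any cause, this lower bound also holds if the $Y_i$ are replaced by lag labels $g(X_i)+\sigma e_i$.*

**Corollary 3.3.** *For every small enough $\tau$, $R_n^\tau\asymp n^{-\beta/(\beta+d)}$ in case (i), and $R_n^\tau=n^{-(\beta+\kappa)/(\beta+d+\kappa)+o(1)}$ in case (ii).*

*Proofs.* The upper bounds are derived in Section 4 and the lower bounds in Appendix F. ∎

The exponent in (iii) is that of ordinary regression (Stone, 1982). The unlabelled effect series therefore reveals the lag faster than noisy lag labels would. This holds always in case (i), and in case (ii) whenever $\kappa<\beta$, in particular for $1/2\le\nu\le2$. Compared with passing, merging makes the lag harder to learn and the fronts easier to forecast.

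### 3.2 Stability analysis

The rates come from matching bounds on how much a change of lag moves the fronts. Let $P_j$, $j\ge0$, be the Littlewood–Paley projections on $\mathbb T^d$, and define

$$\|u\|_*=\|u\|_\infty\ \text{ (passing)},\qquad \|u\|_*=\sum_{j\ge0}(1+j)2^{-\kappa j}\|P_ju\|_\infty\ \text{ (merging)}.$$

**Proposition 3.4.** *For $g,g'\in\mathcal G$ and $\rho>0$,*
$$\mathbb E|A_g-A_{g'}|^2+\mathbb P\big(|Z_{A_g}-Z_{A_{g'}}|>\rho\big)\le C_\rho\|g'-g\|_*.$$
*Under both rules, the bound also holds with $\|g'-g\|_\infty$ on the right.*

*Proof.* See Appendix B. ∎

The converse is the core of the paper. Put

$$D_\tau(g,g')=\mathbb P\big(|f(Z_{A_g})-f(Z_{A_{g'}})|>\tau\big).$$

Let $\kappa'=\kappa$ for $\nu\le2$, and $\kappa'=1-1/(2\nu-2)$ for $\nu>2$.

**Theorem 3.5.** *There are $\tau_0,\eta_0>0$ such that the following holds for all $\tau\le\tau_0$, $(f,g)\in\Theta$ and $g'\in\mathcal G$ with $\|g'-g\|_\infty\le\eta_0$.*

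*(i) Under passing, $D_\tau(g,g')\ge c\,\|g'-g\|_{L^1(Q)}$.*

*(ii) Under merging, $D_\tau(g,g')\ge c_\varepsilon\|g'-g\|_{L^1(\mathbb T^d)}^{1+\kappa'/\beta+\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* See Appendices C and D. ∎

Informally, the arrival time of a passing front measures $g$ at one point, the cause at its tip. The arrival time of a shock measures the average of $g$ along the piece of path that it has absorbed. The second problem is thus a tomography problem along random curves, and the averaging costs $\kappa$ derivatives.

## 4 THE ESTIMATION ALGORITHM

Fix $\tau\le\tau_0$ and $\eta=\min(\tau/16,\eta_0/3)$. The algorithm uses a finite set $\Theta_0\subset\Theta$ that does not depend on $n$, and a finite net $\mathcal N_n\subset\mathcal G$. Both are specified in Appendix E.

> **Algorithm 1.**
>
> 1. Choose $(\tilde f,\tilde g)\in\Theta_0$ by least squares. Let $\mathcal C=\{g'\in\mathcal N_n:\|g'-\tilde g\|_\infty\le2\eta\}$.
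> 2. For $g_1,g_2\in\mathcal C$, let $y_{1i},y_{2i}$ be the effects at time $i$ predicted by $(\tilde f,g_1)$ and $(\tilde f,g_2)$. Compute
> $$S(g_1,g_2)=\sum_{i=1}^n\chi_i\Big(Y_i-\frac{y_{1i}+y_{2i}}2\Big),\qquad \chi_i=\operatorname{sign}(y_{1i}-y_{2i})\,\mathbf 1\{|y_{1i}-y_{2i}|>\tau/2\}.$$
> 3. Return $\hat g\in\arg\max_{g_1\in\mathcal C}\min_{g_2\in\mathcal C}S(g_1,g_2)$ and $\hat y=m_{\tilde f,\hat g}$.

Two candidates are compared only at the times when they disagree grossly. A fixed accuracy for $\tilde f$ therefore suffices, and the smoothness of $f$ does not enter the rates.

**Proposition 4.1.** *Let $\delta_n=n^{-\beta/(\beta+d)}$ under passing, and $\delta_n=n^{-(\beta+\kappa)/(\beta+d+\kappa)}\log n$ under merging. For large $n$, uniformly over $\Theta$ and with probability at least $1-Ce^{-cn\delta_n}$,*
$$\|\hat g-g\|_\infty\le3\eta,\qquad D_\tau(g,\hat g)+\mathbb P_Z\big(|\hat y-m_{f,g}|>\tau\big)\le C\delta_n.$$

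*Proof.* See Appendix E. ∎

The losses are bounded, so the exceptional event is negligible. This gives the upper bounds of Corollary 3.3. By Theorem 3.5, the $L^1$ error is $O(\delta_n)$ under passing and at most $\delta_n^{\beta/(\beta+\kappa')-o(1)}$ under merging. These are the upper bounds of Theorem 3.2.

## 5 DISCUSSION AND PERSPECTIVES

In the model studied here, the DTLR lag is identifiable whatever the collision rule, and its minimax exponent has been determined for two natural rules. The information that improves on ordinary regression is carried by the overtaking events. This suggests building the collision rule into the training loss.

One gap remains. Under merging with $\nu>2$, the lower bound of Theorem 3.2(ii) still holds, but the exponent of the upper bound proved here is smaller by the factor $(\beta+\kappa)/(\beta+\kappa')$.

The results are statistical, and Algorithm 1 searches a net of exponential size. The rates also assume a continuously observed cause and a known rule. Efficient algorithms and discretely sampled causes are natural next steps.

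## APPENDIX A GAUSSIAN TOOLS

Write $\mathcal T=[0,L+1]$. The exponent $\varepsilon>0$ is arbitrarily small and may change from line to line. Constants may depend on it. Variances refer to one coordinate.

The following facts are standard (Bogachev, 1998). The Cameron–Martin (CM) space $\mathcal H$ of a coordinate of $Z$ is the Sobolev space $H^{\nu+1/2}(\mathbb R)$. A fixed smooth bump rescaled to width $\ell\le1$ has norm $O(\ell^{-\nu})$. The covariance function $K$ is smooth away from $0$, and $\operatorname{Var}(Z_t-Z_0)\lesssim|t|^{1/\kappa-\varepsilon}$.

**(G1) Splitting.** Let a centred Gaussian process have i.i.d. coordinates, and let $\psi$ have CM norm at most $1$. The process can be written as $\zeta\psi$ plus an independent Gaussian process, with $\zeta\sim N(0,I_d)$. In particular, for $\psi_1,\psi_2\in C_c^\infty$,

$$Z=W+\zeta_1\psi_1+\zeta_2\psi_2$$

with independent terms. The $\zeta_k$ are isotropic Gaussian vectors of small variance, and $W$ has i.i.d. coordinates with covariance form between $K/2$ and $K$. So $W$ has CM space $\mathcal H$, with an equivalent norm. Like $Z$, it gives positive probability to every uniform ball of continuous paths on $\mathcal T$.

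**(G2) Shifts.** A shift by an element of bounded CM norm has a density with bounded moments of every order.

**(G3) Conditional variances.** If a CM element $\psi$ of a Gaussian process $W$ vanishes on a set $O$, then $\operatorname{Var}(W_t\mid W|_O)\ge\psi(t)^2/\|\psi\|^2$. Take for $\psi$ a bump at $t'$ of width $c|t-t'|$ if $\nu\le1$, and a cutoff of $r\mapsto r-t$ otherwise. This gives

$$\operatorname{Var}(Z_{t'}\mid Z_t)\gtrsim|t-t'|^{1/\kappa}\quad\text{on }\mathcal T.\tag{4}$$

The $P_j$ have smooth, real, even symbols summing to $1$. For $j\ge1$ the symbol is supported in $2^{j-1}\le|k|\le2^{j+1}$. If $v$ has its spectrum in this annulus and $N$ is Gaussian with any mean and covariance $\varsigma^2I_d$, then (Bahouri et al., 2011, Lemma 2.4)

$$|\mathbb E\,v(N)|\le Ce^{-c4^j\varsigma^2}\|v\|_\infty.\tag{5}$$

**Lemma A.1.** *There is $q\ge1$, independent of $n$, such that $\mathbb E\prod_{k=1}^nF_k\le\prod_k(\mathbb EF_k^q)^{1/q}$ whenever each $F_k\ge0$ is a bounded functional of $X|_{[k-L,k]}$.*

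*Proof.* Chen et al. (2015, Theorem 1(i)) prove this inequality for functions of centred jointly Gaussian vectors whose joint covariance is at most $q$ times its block diagonal. Martingale convergence extends it to paths. It remains to check the covariance condition, for one coordinate.

A finite linear combination of values in the $k$-th window has Fourier transform $e^{\mathrm ik\omega}a_k(\omega)$, where $a_k$ is the transform of a measure on $[-L,0]$. Hence $a_k=a_k*\phi$ for a fixed Schwartz function $\phi$. By Cauchy–Schwarz,

$$\Big|\sum_ke^{\mathrm ik\omega}a_k(\omega)\Big|^2\lesssim\int\Big|\sum_ke^{\mathrm ik\omega}a_k(\omega')\Big|^2|\phi(\omega-\omega')|\,d\omega'.$$

Multiply by the spectral density, which satisfies $\hat K(\omega)\lesssim\hat K(\omega')(1+|\omega-\omega'|)^{2\nu+1}$. Integrate in $\omega$, using Parseval's identity on each period. The result is at most $C\sum_k\int|a_k|^2\hat K$, as required. ∎

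## APPENDIX B PROOFS OF PROPOSITIONS 3.1 AND 3.4

### B.1 Identifiability

Paths close to a constant $x$ have positive probability, so $f(x)=f'(x)$ for all $x$.

Suppose $g(x)<g'(x)$. Choose $r_1<r_2$ and an open ball around $x$ on which $g<r_1$ and $g'>r_2$. Choose $b$ in the ball with $f(b)\ne f(x)$. Consider a path in the ball that equals $x$ before $r_1$ and $b$ after $r_2$. For all nearby paths, every root for $g$ is below $r_1$ and every root for $g'$ is above $r_2$. The two effects are then close to $f(x)$ and $f(b)$ respectively, a contradiction. ∎

### B.2 Time shifts

Both rules are monotone: $g\le g'$ implies $A_g\le A_{g'}$. For (3), this holds because $G_{g'}-G_g$ is nondecreasing. Both rules also satisfy $A_{g+s}(Z)=s+A_g(Z_{s+\cdot})$ for constant $s$. By stationarity, the joint law of

$$A_{g+s}-s,\quad A_{g'+s}-s,\quad Z_{A_{g+s}},\quad Z_{A_{g'+s}}$$

does not depend on $s$. Expectations may therefore be averaged over $s\in[-\frac12,\frac12]$. In particular,

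$$D_\tau(g,g')=\mathbb E\ \mathrm{Leb}\big\{|s|\le\tfrac12:\ |f(Z_{A_{g+s}})-f(Z_{A_{g'+s}})|>\tau\big\}.\tag{6}$$

### B.3 Forward bounds

Let $u=g'-g$. Let $N$ be the least positive integer such that $Z$ oscillates by at most $\rho$ on every subinterval of $\mathcal T$ of length $1/N$. A Hölder norm of $Z$ has Gaussian tails, so $N$ has all moments.

*Uniform norm.* One may assume $\delta=\|u\|_\infty\le1/2$. Both lags lie in $[A_{g-\delta},A_{g+\delta}]\subset\mathcal T$, whose mean length is $2\delta$. This bounds the first term of the proposition.

If $|Z_{A_{g+s}}-Z_{A_{g'+s}}|>\rho$, a multiple of $1/N$ lies strictly between $A_{g+s-\delta}$ and $A_{g+s+\delta}$. By monotonicity, each multiple does so for a set of $s$ of length at most $2\delta$. The second term is thus at most $C\delta\,\mathbb EN$.

*Merging.* The function $V_g(s)=\max_{r\in\mathcal T}(G_g(r)+sr)$ is convex, with derivative $A_{g+s}$ almost everywhere. Moreover,

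$$|V_{g'}-V_g|\le U^*:=\sup_{r\in\mathcal T}\Big|\int_0^ru(Z_t)\,dt\Big|.$$

The derivative of $V_{g'}-V_g$ has supremum and total variation at most $C$. Integration by parts gives

$$\int_{-1/2}^{1/2}|A_{g'+s}-A_{g+s}|^2\,ds\le CU^*.$$

The two terms of the proposition are therefore at most $C\,\mathbb EU^*$ and $C\,\mathbb E[N^2U^*]$. It remains to show that $\|U^*\|_{L^2}\lesssim\|u\|_*$.

For $v=P_ju$ and an interval $I\subset\mathcal T$, (4) and (5) give

$$\mathbb E\Big(\int_Iv(Z_t)\,dt\Big)^2\lesssim\|v\|_\infty^2\,|I|\min(|I|,4^{-\kappa j}).$$

(For $j=0$ this is trivial.) Every $[0,r]$ is a union of dyadic subintervals of $\mathcal T$, with at most one from each generation $l$. Bound the maximum within each generation by the $\ell^2$ sum. The contribution of $v$ to $\|U^*\|_{L^2}$ is then at most

$$C\|v\|_\infty\sum_l\min(2^{-l/2},2^{-\kappa j})\lesssim(1+j)2^{-\kappa j}\|v\|_\infty.$$

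Summing over $j$ concludes the proof. ∎

## APPENDIX C STABILITY UNDER PASSING

By compactness of $\Theta$, it suffices to prove Theorem 3.5 for $f$ near $f_0$ and $g,g'\in\mathcal G$ near $g_0$, where $(f_0,g_0)$ is a fixed regular pair. Within $\mathcal G$, uniform closeness implies $C^1$ closeness. In Appendices C and D, $u=g'-g$, and $\eta$ is a small local parameter.

### C.1 A front measures the lag at one point

Fix $x_0\in Q$ and let $p_0=\nabla g_0(x_0)$. Since $f_0$ is not constant on any open set, there is a point $b$, with $\rho=|b-x_0|$ arbitrarily small, such that

$$f_0(b)\ne f_0(x_0),\qquad p_0\cdot(b-x_0)\ge|p_0|\rho/2.$$

Put $t_1=g_0(x_0)$ and $t_2=t_1+|p_0|\rho/4$. Let the path $\gamma$ equal $x_0$ before $t_1$, equal $b$ after $t_2$, and be linear in between. For small $\rho$, both functions

$$g_0(\gamma_r)-r\qquad\text{and}\qquad p_0\cdot\gamma_r-r-6\Lambda|\gamma_r-x_0|^2\tag{7}$$

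have slope $-1$ before $t_1$ and slope at least $1/2$ on $[t_1,t_2]$. So $t_1$ is their unique minimizer on $[0,t_2]$.

The *tube* is the set of paths $z$ within $\eta$ of $\gamma$ on $\mathcal T$. For such $z$, and $g$ within $\eta$ of $g_0$, let

$$T_g=\min_{r\in[0,t_2]}\big(g(z_r)-r\big)=O(\eta),$$

and let $r_g$ be the first minimizer. Consider $s=O(\eta)$.

- If $s\le-T_g$, the root $A_{g+s}$ lies in $[0,t_2]$, hence near $t_1$. The selected cause is near $x_0$.
- If $s>-T_g$, then $A_{g+s}>t_2$. The selected cause is near $b$.

Let $\tau\le|f_0(b)-f_0(x_0)|/2$, and fix $\eta$ small. Then (6) gives $D_\tau\ge\mathbb E[\mathbf 1_{\rm tube}|T_{g'}-T_g|]$. Since $u(z_{r_{g'}})\le T_{g'}-T_g\le u(z_{r_g})$,

$$2D_\tau\ge\int u_-\,d\pi_g+\int u_+\,d\pi_{g'},\qquad\pi_g=\mathbb P(\text{tube},\,Z_{r_g}\in\cdot\,).\tag{8}$$

It suffices to show that $\pi_g\ge c\,\mathrm{Leb}$ on a ball around $x_0$, uniformly for $g$ near $g_0$. Finitely many such balls cover $Q$, and (8) then gives Theorem 3.5(i).

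### C.2 Sharp tips have positive probability

A path $z$ has a *$p$-tip of strength $k$* at $t\in[0,t_2]$ if

$$p\cdot(z_r-z_t)-(r-t)\ge k|z_r-z_t|^2\quad\text{for all }r\in[0,t_2].\tag{9}$$

This property is invariant under spatial translation, and the position $z_t$ of the tip is unique. By (G1), write $Z=W+\zeta$ on $\mathcal T$. Let $\mathcal E_p$ be the event that $W$ is within $\eta/4$ of $\gamma$ and has a $p$-tip of strength $2\Lambda$ located within $\eta/4$ of $x_0$.

**Lemma C.1.** *$\mathbb P(\mathcal E_p)\ge c>0$ for all $p$ near $p_0$.*

*Proof.* Take $z$ within $\eta'$ of $\gamma$, and $|q-p_0|\le\eta'$. Let $t$ minimize $q\cdot z_r-r-6\Lambda|z_r-x_0|^2$ on $[0,t_2]$. By (7), $z_t\to x_0$ uniformly as $\eta'\to0$. Expanding the square shows that $t$ is a $q'$-tip of strength $6\Lambda$, where

$$q'=q-12\Lambda(z_t-x_0).$$

Take two such triples $(q,t,q')$ and $(\bar q,\bar t,\bar q')$. Adding their inequalities (9) gives $12\Lambda|z_t-z_{\bar t}|\le|q'-\bar q'|$. Hence $q$ is a $2$-Lipschitz function of $q'$. As $q$ fills a ball, the values $q'$ fill a set of positive measure.

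By Fubini, for every $\eta''>0$ there is a fixed $q'$ within $\eta''$ of $p_0$ with the following property. With positive probability, $W$ is within $\eta''$ of $\gamma$ and has a $q'$-tip of strength $6\Lambda$ within $\eta''$ of $x_0$.

Now let $|p-p_0|\le\eta''$. Write $p=\lambda Rq'$, with $\lambda$ close to $1$ and $R$ a rotation close to the identity. For a path $z$ in the event just described, set

$$\tilde z_r=Rz_r+vr,\qquad v=(1-\lambda)p/|p|^2.$$

Let $\Gamma$ be the left side of (9) for $(z,q')$. The left side for $(\tilde z,p)$ is $\lambda\Gamma$. Also $|z_r-z_t|^2\le\Gamma/(6\Lambda)$ and, $\Gamma$ being bounded,

$$|r-t|\le|q'||z_r-z_t|+\Gamma\le C\sqrt\Gamma.$$

For small $\eta''$ it follows that $2\Lambda|\tilde z_r-\tilde z_t|^2\le\lambda\Gamma$, and that $\tilde z$ satisfies the conditions of $\mathcal E_p$.

The law of $W$ is rotation invariant, and $r\mapsto vr$ agrees on $\mathcal T$ with a CM element of bounded norm. So (G2) and Cauchy–Schwarz bound $\mathbb P(\mathcal E_p)$ from below, uniformly in $p$. ∎

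Take $x$ near $x_0$, $g$ near $g_0$, $p=\nabla g(x)$ and $h\le\eta/4$. On $\mathcal E_p$, with tip at $t$, the event $|W_t+\zeta-x|\le h$ has conditional probability at least $ch^d$. On this event $Z$ is in the tube, and Taylor's formula with (9) gives

$$\big(g(Z_r)-r\big)-\big(g(Z_t)-t\big)\ge\tfrac32\Lambda|Z_r-Z_t|^2-\Lambda h|Z_r-Z_t|.$$

The right side is positive when $|Z_r-Z_t|>h$, so $|Z_{r_g}-x|\le2h$. Thus $\pi_g$ gives mass at least $ch^d$ to the ball of radius $2h$ around $x$. Differentiation of measures yields $\pi_g\ge c\,\mathrm{Leb}$ near $x_0$. ∎

## APPENDIX D STABILITY UNDER MERGING

Write $D=D_\tau(g,g')$, and $\|\cdot\|_1$ for the norm of $L^1(\mathbb T^d)$.

### D.1 A shock measures a path integral

Let $a,b$ satisfy $g_0(a)<g_0(b)$ and $f_0(a)\ne f_0(b)$. Write $g_0(a)=t_0-\lambda_0$ and $g_0(b)=t_0+\lambda_0$, and put $I=(t_0-\eta,t_0+\eta)$. A *gate* is a continuous path $z$ on $\mathcal T$ that is within $\eta$ of $a$ to the left of $I$, and within $\eta$ of $b$ to the right of $I$. It is arbitrary on $I$.

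For a gate, $\|g-g_0\|_\infty\le\eta$ and $|s|\le s_0=\min(\lambda_0,1)/2$, define

$$V_g^\pm(s)=\max_r\int_{t_0\pm\eta}^r\big(g(z_t)+s-t\big)\,dt.$$

Here $r$ ranges over the part of $\mathcal T$ to the right ($+$) or left ($-$) of $I$. The smallest maximizers $r^\pm_g(s)=t_0\pm\lambda_0+s+O(\eta)$ are roots of $g(z_r)+s=r$, and $V_g^\pm(s)=(\lambda_0\pm s)^2/2+O(\eta)$. For small $\eta$, the global maximum of $G_{g+s}$ is therefore not in $I$. Its side is given by the sign of

$$\Phi_g(s)=V_g^+(s)-V_g^-(s)+\int_I\big(g(z_t)+s-t\big)\,dt=2\lambda_0s+O(\eta).$$

This function is Lipschitz, with derivative $r_g^+-r_g^-\in[\lambda_0,L+1]$. It has a unique zero $s_g=O(\eta)$.

For $s$ between $s_g$ and $s_{g'}$, one lag selects a cause near $a$ and the other a cause near $b$. Put $\Psi=\Phi_{g'}(s_g)$, so that $|\Psi|\le(L+1)|s_g-s_{g'}|$. For $\tau\le|f_0(a)-f_0(b)|/2$ and small $\eta$, (6) gives

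$$\mathbb E\big[\mathbf 1_{\rm gate}|\Psi|\big]\lesssim D.\tag{10}$$

Since $\Phi_g(s_g)=0$, one has exactly

$$\Psi=\int_Iu(z_t)\,dt+\Xi(s_g),\qquad\Xi=(V_{g'}^+-V_g^+)-(V_{g'}^--V_g^-).\tag{11}$$

The function $\Xi$ depends only on the path outside $I$. It satisfies

$$\sup|\Xi|+\int_{-s_0}^{s_0}|\Xi'(s)|\,ds\lesssim U:=\int_{\mathcal T\setminus I}|u(z_t)|\,dt.\tag{12}$$

The bound on the supremum is immediate. For the integral, monotonicity gives $|r^\pm_{g'}-r^\pm_g|\le r^\pm_{g\vee g'}-r^\pm_{g\wedge g'}$. The right side is the derivative of $V^\pm_{g\vee g'}-V^\pm_{g\wedge g'}$, a function bounded by $U$.

### D.2 Low frequencies

**Lemma D.1.** *For every $J_0$,*
$$\|u\|_1\le C_{J_0}D+C\sum_{j>J_0}\|P_ju\|_1.$$
*The constant $C$, the admissible $\tau$ and the neighbourhood of $(f_0,g_0)$ do not depend on $J_0$.*

*Proof.* Fix $a,b,\eta$ as above, and $\rho\le\eta/2$. Choose smooth $\psi_1,\psi_2\ge0$ with sum $1$ on $\mathcal T$, such that $\psi_1=1$ to the left of $t_0-\rho$ and $\psi_2=1$ to the right of $t_0+\rho$. Consider

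$$Z=W+x\psi_1+y\psi_2.$$

Here $W$ comes from (G1) and is conditioned on $\sup_{\mathcal T}|W|\le\rho$. The points $x,y$ are independent and uniform on the balls of radius $\eta/2$ around $a,b$. These paths are gates, and their law is at most $C_\rho$ times the original law. So under this law $\mathbb E|\Psi|\le C_\rho D$.

Each difference $V^\pm_{g'}-V^\pm_g$ lies between the integrals of $u(Z_t)$ up to $r^\pm_g$ and up to $r^\pm_{g'}$. Hence $\Psi=\int_{r^-}^{r^+}u(Z_t)\,dt$ for some $r^\pm$ between $r_g^\pm(s_g)$ and $r_{g'}^\pm(s_g)$. The equation $\Phi_g(s_g)=0$ reads

$$(g(y)+s_g-t_0)^2-(t_0-g(x)-s_g)^2=O(\rho),$$

so $s_g=t_0-(g(x)+g(y))/2+O(\rho)$. As the maximizers are roots,

$$r^\pm=t_0\pm\lambda+O(\rho'),\qquad\lambda=\frac{g(y)-g(x)}2\ge\frac{\lambda_0}2,\qquad\rho'=\rho+\|u\|_\infty.$$

Consequently $|\Psi-\lambda(u(x)+u(y))|$ is at most a constant times

$$\rho'\big(|u(x)|+|u(y)|\big)+\int_{\mathcal T}\big(|u(x+W_t)-u(x)|+|u(y+W_t)-u(y)|\big)dt+\int_{t_0-\rho}^{t_0+\rho}|u(Z_t)|\,dt.$$

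Since $\max(\psi_1,\psi_2)\ge1/2$, the density of $Z_t$ on $\mathbb T^d$ is bounded independently of $\rho$. With $\omega(\rho)=\sup_{|e|\le\rho}\|u(\cdot+e)-u\|_1$, it follows that

$$\mathbb E|u(x)+u(y)|\le C_\rho D+C\omega(\rho)+C\rho'\|u\|_1.\tag{13}$$

The level sets of $f_0$ and $g_0$ are nowhere dense in $Q$. Every point of $\mathbb T^d$ therefore belongs to a triple on which both functions are injective. Apply (13) to the three pairs, with a common $\eta$, and use

$$2|u(x)|\le|u(x)+u(y)|+|u(x)+u(y')|+|u(y)+u(y')|.$$

A finite cover of $\mathbb T^d$ then bounds $\|u\|_1$ by the right side of (13). Finally, Bernstein's inequality gives

$$\omega(\rho)\le C\rho2^{J_0}\|u\|_1+2\sum_{j>J_0}\|P_ju\|_1.$$

Take $\|u\|_\infty$ small and $\rho=c2^{-J_0}$, and absorb the multiples of $\|u\|_1$. ∎

### D.3 High frequencies

**Lemma D.2.** *Let $\vartheta=\frac12\min(1,1/\nu)$. For $j\ge1$ and $h=2^{-j}$,*
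$$\|P_ju\|_1\lesssim h^{-\kappa'-\varepsilon}D^{1-\varepsilon}+h^\vartheta\|u\|_1.$$

*Proof.* The proof constructs a weight $w$ on paths whose correlation with $\Psi$ recovers $\|P_ju\|_1$.

**Step 1: a convenient law on gates.** Fix a gate with $a,b\in Q$. For small $\eta$ there is a unit vector $p$ such that $p\cdot\nabla g\ge c$ within distance $\eta$ of $a$, for all $g$ near $g_0$.

Let $\psi$ be smooth, compactly supported in $(t_0,t_0+\eta)$ and equal to $1$ on an interval $I_1$. Let $I_0$ be a closed interval in the interior of $I_1$. Let $\phi$ be a nonzero smooth function supported in $(t_0-\eta,t_0)$, with $0\le\phi\le1$.

By (G1), write $Z=W+\zeta_1\psi+\zeta_2\phi$. Put $O=\mathcal T\setminus(t_0,t_0+\eta)$ and decompose

$$W=\bar W+B,\qquad\bar W=\mathbb E[W\mid W|_O].$$

The process $B$ is independent of $W|_O$. Its CM space consists of the elements of $\mathcal H$ that vanish on $O$.

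Almost surely $\psi\bar W\in\mathcal H$. To see this, let $K_W$ be the covariance of $W$, and let $\chi\in C_c^\infty$ equal $1$ on $O$ and vanish near $\operatorname{supp}\psi$. The variable $\bar W_t$ is the image of $\chi K_W(t,\cdot)$ under a fixed bounded linear map $\mathcal H\to L^2$, namely restriction to $O$ followed by the reproducing-kernel isometry. As $K_W$ is smooth off the diagonal, $t\mapsto\bar W_t$ is smooth in $L^2$ near $\operatorname{supp}\psi$. All Sobolev norms of $\psi\bar W$ thus have finite second moment.

Define a law $\mathbb P^*$ by

$$Z=(1-\psi)\bar W+B+\xi\psi+\theta\phi,$$

with the following independent ingredients.

- $W|_O$ is conditioned to be within $\eta/2$ of $a$ on the left part of $O$, to be within $\eta/2$ of $b$ on the right part, and to satisfy $\|\psi\bar W\|_{\mathcal H}\le C_0$. This event has positive probability for large $C_0$.
- $B$ has its original law.
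- $\xi$ is uniform on $[0,1]^d$.
- $\theta$ is uniform on a cube inside $\{|\theta|\le\eta/2\}$ with one edge parallel to $p$.

These paths are gates. By (G2), the density of $\mathbb P^*$ with respect to $\mathbb P$ has all moments. Since $\Psi$ is bounded, (10) and Hölder's inequality give

$$\mathbb E^*|\Psi|\lesssim D^{1-\varepsilon}.\tag{14}$$

Also, uniformly in $t\in\mathcal T$,

$$\mathbb E^*|u(Z_t)|\lesssim\|u\|_1.\tag{15}$$

Indeed, on $\operatorname{supp}\psi$ the variance of $B_t$ is bounded below. Elsewhere $Z_t=W_t+\theta\phi(t)$, with $W$ conditioned on a fixed event of positive probability.

**Step 2: backprojection.** On $I_1$ one has $Z=\xi+B$, with $\xi$ uniform on the torus. So for periodic $v$,

$$\mathbb E^*\Big[\int_{I_0}v(Z_t)\,dt\int_{I_1}u(Z_{t'})\,dt'\Big]=\langle\mathsf Mv,u\rangle,$$

where $\mathsf M$ is the Fourier multiplier with symbol

$$\mu(k)=\int_{I_0}\int_{I_1}e^{-2\pi^2|k|^2\varsigma^2(t,t')}\,dt'\,dt,\qquad\varsigma^2(t,t')=\operatorname{Var}(B_t-B_{t'}).$$

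By Appendix A, $|t-t'|^{1/\kappa}\lesssim\varsigma^2\lesssim|t-t'|^{1/\kappa-\varepsilon}$. Hence, for $k\in\mathbb R^d$ with $|k|\ge1$,

$$\mu(k)\gtrsim|k|^{-2\kappa-\varepsilon},\qquad|\partial^\alpha\mu(k)|\lesssim|k|^{-2\kappa-|\alpha|}.$$

It follows that $|\partial^\alpha(1/\mu)|\lesssim|k|^{2\kappa+\varepsilon-|\alpha|}$ for $|\alpha|\le d+1$. The convolution kernel of $\mathsf M^{-1}P_j$ therefore has $L^1$ norm $O(h^{-2\kappa-\varepsilon})$. Set

$$v=\mathsf M^{-1}P_j\operatorname{sign}(P_ju),\qquad w=\int_{I_0}v(Z_t)\,dt.$$

Then $\|v\|_\infty\lesssim h^{-2\kappa-\varepsilon}$, and (11) gives

$$\|P_ju\|_1=\mathbb E^*[w\Psi]-\mathbb E^*[w\mathcal R],\qquad\mathcal R=\int_{I\setminus I_1}u(Z_t)\,dt+\Xi(s_g).\tag{16}$$

**Step 3: moments of the weight.** Let $\mathcal F_s$ be generated by $W|_O$, $\xi$, $\theta$ and $(B_r)_{r\le s}$. For $s<t<t'$ in $I_0$, (G3) gives

$$\operatorname{Var}(B_{t'}\mid\mathcal F_s,B_t)\gtrsim\begin{cases}(t'-t)^{2\nu}&\text{for all }\nu,\\ (t'-t)^2(t-s)^{2\nu-2}&\text{for }\nu>1.\end{cases}$$

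The first bound uses a bump of width $c(t'-t)$ at $t'$. It implies the second unless $t'-t$ is a small fraction of $t-s$. In that case, use $r-t$ times a bump of width $c(t-s)$ at $t$.

By (5), the conditional second moment of $\int_{I_0\cap[s,\infty)}v(Z_t)\,dt$ given $\mathcal F_s$ is at most $C\|v\|_\infty^2$ times

$$h^{1/\nu}\quad\text{if }\nu\le1,\qquad\int_0^1\min(1,ht^{1-\nu})\,dt\quad\text{if }\nu>1.$$

The last integral is $O(h^{1-\varepsilon})$ for $\nu\le2$, and $O(h^{1/(\nu-1)})$ for $\nu>2$. In every case the conditional second moment is at most $b_j^2$, where $b_j=Ch^{-\kappa'-\varepsilon}$.

Partition $I_0$ by times $s_k$ with mesh at most $b_j/\|v\|_\infty$. The martingale $\mathcal M_k=\mathbb E^*[w\mid\mathcal F_{s_k}]$ stays within $b_j$ of the integral up to $s_k$. So $|\mathcal M_0|\le b_j$, its increments are at most $3b_j$, and $\mathbb E^*[(w-\mathcal M_k)^2\mid\mathcal F_{s_k}]\le b_j^2$. Its BMO norm is thus $O(b_j)$.

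The martingale John–Nirenberg inequality (Garsia, 1973) bounds each $L^q$ norm, $q<\infty$, by $C_q$ times the BMO norm. Hence $\|w\|_{L^q(\mathbb P^*)}\le C_qb_j$. Hölder's inequality and (14) now give

$$|\mathbb E^*[w\Psi]|\lesssim h^{-\kappa'-\varepsilon}D^{1-\varepsilon}.\tag{17}$$

**Step 4: the remainder.** Fix $t\in I_0$ and put $\ell=ch^{(1-\varepsilon)/\nu}$. By (G1), write $B=B'+\zeta\psi_\ell$. Here $\psi_\ell$ is a bump centred at $t$ and supported in $I_1$, of width $\ell$ and height comparable to $\ell^\nu$.

Let $Z'$ be the path built from $B'$. It is a gate and agrees with $Z$ outside $I_1$. Integrating over $\zeta$ first, and using (5), (12) and (15),

$$|\mathbb E^*[v(Z_t)\mathcal R(Z')]|\lesssim e^{-ch^{-2\varepsilon}}\|v\|_\infty\|u\|_1.$$

Next, $\mathcal R(Z)-\mathcal R(Z')=\Xi(s_g(Z))-\Xi(s_g(Z'))$. As $g$ is Lipschitz,

$$|s_g(Z)-s_g(Z')|\le\delta:=C|\zeta|\ell^{1+\nu}.$$

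Condition on everything except $\theta\cdot p$. This fixes $\Xi$, $U$ and $\delta$. The variable $\theta\cdot p$ enters $\Phi_g$ only through an additive term that does not depend on $s$ and has derivative at least $c\int\phi$. Thus $s_g(Z')$ has a bounded conditional density. By (12) and (15),

$$\mathbb E^*|\mathcal R(Z)-\mathcal R(Z')|\le\mathbb E^*\!\int|\Xi'(s)|\,\mathbf 1\{|s-s_g(Z')|\le\delta\}\,ds\lesssim\mathbb E^*[\delta U]\lesssim\ell^{1+\nu}\|u\|_1.$$

Multiply by $\|v\|_\infty$ and integrate over $t\in I_0$. Since $1+1/\nu-2\kappa=2\vartheta$, this yields $|\mathbb E^*[w\mathcal R]|\lesssim h^\vartheta\|u\|_1$. With (16) and (17), the lemma follows. ∎

### D.4 Proof of Theorem 3.5(ii)

In Lemma D.1, use Lemma D.2 for $J_0<j\le J$, and $\|P_ju\|_1\lesssim2^{-j\beta}$ for $j>J$. Fix $J_0$ so large that the terms $2^{-j\vartheta}\|u\|_1$ can be absorbed. Then, for every $J\ge0$,

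$$\|u\|_1\lesssim2^{J(\kappa'+\varepsilon)}D^{1-\varepsilon}+2^{-J\beta}.$$

Choosing $2^{-J\beta}$ to be a small multiple of $\|u\|_1$ gives the claim. ∎

## APPENDIX E PROOF OF PROPOSITION 4.1

Write $m=m_{f,g}$ for the true effect.

**First stage.** The map $(f,g)\mapsto m_{f,g}\in L^2(\mathbb P)$ is continuous on $\Theta$ by Proposition 3.4, and injective by Proposition 3.1. By compactness, there is $\iota>0$ such that $L^2$ distance at most $\iota$ forces both uniform distances to be at most $\eta$. Let $\Theta_0$ be a finite $\iota/2$-net for the $L^2$ distance.

Compare a candidate at distance more than $\iota$ from $m$ with one at distance at most $\iota/2$. Their difference $\Delta_i$ of squared losses at time $i$ has mean at least $3\iota^2/4$. The functional $F_i=\mathbb E[e^{-\lambda\Delta_i}\mid X]$ is bounded, and

$$\mathbb EF_i^q\le1-\tfrac34q\lambda\iota^2+O(\lambda^2)<1$$

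for small $\lambda$. By Lemma A.1 and a union bound, $\|\tilde f-f\|_\infty\le\eta$ and $\|\tilde g-g\|_\infty\le\eta$, except with probability $Ce^{-cn}$.

**The net.** Under passing, let $\mathcal N_n$ be a uniform $\delta_n$-net of $\mathcal G$, with $\log|\mathcal N_n|\lesssim\delta_n^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959).

Under merging, take $2^J\asymp n^{1/(\beta+d+\kappa)}$. Partition $\mathcal G$ by rounding the Fourier coefficients with $|k|\le2^{J+1}$ to precision $n^{-2}$, and keep one function per cell. Then $\log|\mathcal N_n|\lesssim2^{Jd}\log n$. Each cell has $\|\cdot\|_*$-diameter $O(n^{-1}+J2^{-J(\beta+\kappa)})$ and uniform diameter $o(1)$.

In both cases $\log|\mathcal N_n|\lesssim n\delta_n$. For large $n$, some $g^*\in\mathcal N_n$ satisfies $\|g^*-g\|_*\lesssim\delta_n$ and $\|g^*-g\|_\infty\le\eta$. When the first stage succeeds, $g^*\in\mathcal C$, and every element of $\mathcal C$ is within $3\eta$ of $g$.

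**Second stage.** Fix one of the finitely many possible $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta\le\tau/16$. Let

$$\mathcal B=\{|m_{\tilde f,g^*}-m|>\tau/8\}.$$

Equicontinuity over $\Theta$ and Proposition 3.4 give $\mathbb P(\mathcal B)\lesssim\delta_n$.

For $g'\in\mathcal N_n$, consider $S(g^*,g')$ and put $\pi(g')=\mathbb P(\chi_i\ne0)$. When the $i$-th window is outside $\mathcal B$, the $i$-th term has conditional mean at least $\tau|\chi_i|/8$ and conditional variance $\sigma^2|\chi_i|$. For small $\lambda$, its conditional Laplace transform at $-\lambda$ is then at most $e^{-\lambda\tau|\chi_i|/16}$. On $\mathcal B$ this transform is bounded. Lemma A.1 gives

$$\mathbb E\,e^{-\lambda S(g^*,g')}\le\exp\big(-cn\pi(g')+Cn\delta_n\big).$$

Apply Markov's inequality and a union bound over $g'$ and $\tilde f$. Except with probability $Ce^{-n\delta_n}$,

$$S(g^*,g')\ge cn\pi(g')-Cn\delta_n\quad\text{for all }g'\in\mathcal N_n.\tag{18}$$

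By the definition of $\hat g$, $S(\hat g,g^*)\ge\min_{g'\in\mathcal C}S(g^*,g')\ge-Cn\delta_n$. As $S$ is antisymmetric, (18) gives $\pi(\hat g)\lesssim\delta_n$.

Outside a set of paths of probability $\pi(\hat g)+\mathbb P(\mathcal B)$, one has $|\hat y-m|\le5\tau/8$, and hence $|m_{f,\hat g}-m|<\tau$. ∎

## APPENDIX F LOWER BOUNDS

Let $\phi=\partial_1^N\phi_0$, where $\phi_0$ is a nonzero smooth bump and $N>\kappa$ is an integer. Place a number of order $h^{-d}$ of disjoint rescaled copies in $Q$, and set

$$u_\omega=ch^\beta\sum_k\omega_k\,\phi\Big(\frac{\cdot-x_k}h\Big),\qquad g_\omega=g_0+u_\omega,\qquad f_\omega=F\circ g_\omega,\qquad\omega_k\in\{0,1\}.$$

For small $c$ these pairs belong to the ballistic family. The Varshamov–Gilbert lemma gives $\exp(c'h^{-d})$ of them, including $\omega=0$, whose lags are at mutual $L^1(Q)$ distance $\gtrsim h^\beta$. Suppose that the Kullback–Leibler divergences $\mathrm{KL}_\omega$ of the data laws from that of $\omega=0$ are at most a small multiple of $h^{-d}$. Then every test among these hypotheses has worst-case error probability bounded below, and $R_n\gtrsim h^\beta$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

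Since $A_g$ is a root of $g(Z_r)=r$, the effect in a ballistic family is $m_\omega=F(A_{g_\omega})$. Conditioning on $X$ and using stationarity,

$$\mathrm{KL}_\omega=\frac n{2\sigma^2}\,\mathbb E|F(A_{g_\omega})-F(A_{g_0})|^2\lesssim n\,\mathbb E|A_{g_\omega}-A_{g_0}|^2.$$

**Passing.** Proposition 3.4 gives $\mathrm{KL}_\omega\lesssim nh^\beta$. Take $h=cn^{-1/(\beta+d)}$.

**Merging.** Bernstein's inequality gives $\|P_ju_\omega\|_\infty\lesssim h^\beta\min(1,(2^jh)^N)$. By Proposition 3.4, $\mathrm{KL}_\omega\lesssim nh^{\beta+\kappa}\log(1/h)$. Take $h=c(n\log n)^{-1/(\beta+d+\kappa)}$. This holds for every $\nu>0$.

**No overtaking.** The function $r-g(Z_r)$ has slope at least $1/2$, so $|A_{g_\omega}-A_{g_0}|\le2\|u_\omega\|_\infty$. Hence $\mathrm{KL}_\omega\lesssim nh^{2\beta}$. The same bound is immediate for lag labels. Take $h=cn^{-1/(2\beta+d)}$. This completes the proof of Theorem 3.2.

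**Forecasting.** Let $3\tau\le\tau_0$. For a forecaster $\hat y$, put $\mathcal L_\omega=\mathbb P_Z(|\hat y-m_\omega|>\tau)$. For large $n$ one has $\|f_\omega-f_{\omega'}\|_\infty\le\tau$. So for distinct hypotheses,

$$\mathcal L_\omega+\mathcal L_{\omega'}\ge\mathbb P(|m_\omega-m_{\omega'}|>2\tau)\ge D_{3\tau}(g_\omega,g_{\omega'}).$$

By Theorem 3.5, the right side is $\gtrsim h^\beta$ under passing, and $\gtrsim h^{\beta+\kappa+\varepsilon}$ under merging with $\nu\le2$. Whenever the test $\arg\min_\omega\mathcal L_\omega$ errs, the true loss is at least half of this separation. The lower bounds of Corollary 3.3 follow. ∎
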